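# Timed Games with Monadic Real-Time Objectives Are Decidable Exactly on Sparse Arenas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Timed Arena is meant to be modeled once and then used with many winning conditions, each of which may have clocks of its own. If the resets of these clocks may depend on the whole play, as in the standard semantics of CLTLoc and of non-deterministic Timed Automata, then solving games is undecidable in general.

We determine the turn-based arenas on which this obstacle disappears. An arena is *sparse* if, for some $N$, no play has events at the same $N$ fractional parts in $N$ different unit intervals. We prove that, on a fixed arena, games with winning conditions in pointwise monadic second-order logic with distance constraints are decidable if, and only if, the arena is sparse. Sparse arenas include all strongly non-Zeno arenas, but may also allow arbitrarily many moves in every time unit.

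On every other arena, games specified by Timed Automata are already undecidable, either when the automaton describes the desired plays or when it describes the undesired ones. The former holds whenever the environment has choices at bounded intervals. The sparse arenas turn out to be those that are not obese in the bandwidth classification of Timed Automata, so they can be recognized in PSPACE.

## 1 Introduction

A reactive system with real-time requirements is usually modeled as a game between a controller and its environment. The arena describes what can happen, and the winning condition describes what should happen. Keeping the two apart allows one model to serve many requirements.

Manini, Rossi, and San Pietro [14] pursue this separation with Timed CLTLoc Games (TCGs). In a TCG the controller picks an action, the owner of the current location picks a delay, and the environment resolves the remaining non-determinism. The winning condition is a formula of Constraint LTL over clocks (CLTLoc), which may use clocks external to the arena. They solve reachability, safety, and next-conjunction conditions, and leave broader classes for future work. They assume that the arena is strongly non-Zeno, and that the controller declares each reset of an external clock before the environment responds.

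Declaring resets in advance changes the meaning of a formula. Consider the requirement that some request is followed by an acknowledgment exactly one time unit later. A formula expresses it by resetting an external clock at the right request. A controller that must declare the reset has to predict which request the environment will acknowledge, so it can lose although every play meets the requirement. The standard semantics of CLTLoc chooses the resets with hindsight, but it has the power of non-deterministic Timed Automata [5], for which games are undecidable [9].

We therefore ask *which arenas can be solved for every winning condition*. We take conditions in monadic second-order logic with distance constraints (MSO). This logic is closed under negation and contains Timed Automata, pointwise Metric Temporal Logic (MTL), and CLTLoc with hindsight. The answer depends only on the timestamps that the arena can produce.

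**Related works.** Synthesis is undecidable for specifications given by Timed Automata [9], MTL [6], and its non-punctual fragment [7, 10]. It remains so for one-clock automata [13]. Decidability can be recovered by bounding the resources of the controller [6, 8, 9], whereas we consider unrestricted strategies.

Two restrictions on behaviors are also known to help. The first bounds the number of events per time unit [16], as strong non-Zenoness does [3, 4]. The second bounds the total duration [15]. For the latter, Jenkins, Ouaknine, Rabinovich, and Worrell [12] solve Church's problem for MSO with a $+1$ function in a continuous semantics. This is the closest positive result that we know, and we borrow from [12, 15] the idea of stacking unit intervals and ordering events by fractional part. Sparse arenas need satisfy neither restriction.

Asarin, Degorre, Dima, and Jacobo Inclán [2] classify Timed Automata as meager, normal, or obese, according to the information that they convey per time unit. Our pumps resemble their obesity patterns. The role of grids in undecidability is familiar from graph theory [18]. Our lower bounds use the copying technique of Alur and Dill [1], and let one player challenge the other as in [6, 7].

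**Contributions.** We (i) solve all MSO games on sparse arenas, including games with Zeno plays, and synthesize winning strategies; (ii) prove that on every other arena automata conditions are undecidable for at least one player, however locations and actions are distributed; (iii) prove undecidability for a given player's automata conditions whenever its opponent can interfere with a certain cycle of the arena; and (iv) identify sparseness with non-obesity.

Section 2 gives the background. Section 3 defines sparse arenas, states the main theorem, and analyzes the remaining arenas. Section 4 develops the algorithm, Section 5 proves undecidability, and Section 6 concludes.

## 2 Theoretical Background

We use the arenas of [14], with one initial location and with invariants folded into guards. We make no assumption about Zeno behaviors.

**Definition 2.1.** A *Timed Arena* $\mathcal A$ has a finite set of actions, a finite set of locations partitioned between the controller and the environment, an initial location, $k\ge1$ clocks, and a finite set $T$ of transitions $(q,a,g,Y,q')$. Here $a$ is an action, $Y$ is the set of clocks to reset, and $g$ is a Boolean combination of comparisons of clocks with integers at most $c_{\mathcal A}$.

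A *configuration* consists of a location and a clock valuation. Initially all clocks are zero. A *move* has three steps:

1. The controller picks an action that labels a transition enabled after some delay.
2. The owner of the location picks a delay $\delta\ge0$ after which such a transition is enabled.
3. The environment fires one of the enabled transitions with that action.

We assume that every reachable configuration admits a move. A *play* is an infinite sequence of moves, and a *finite play* is a prefix of one. We view a play as a sequence of *events*, each consisting of a transition and a timestamp $t_i$. An additional event $0$, at time $0$, resets all clocks. Strategies may depend on the entire past.

We write $s\cong s'$ for region equivalence of configurations [1], and $R$ for the number of regions. A clock is *bounded* if its value is at most $c_{\mathcal A}$. Equivalent configurations can match each other's delays and transitions while remaining equivalent. This also holds when each clock has its own maximal constant.

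**Winning conditions.** MSO formulae quantify over events and sets of events. Their atoms are set membership, the order of events, one predicate for each transition, and the constraints $t_j-t_i\sim d$, where $d\in\mathbb N$ and ${\sim}\in\{<,=,>\}$. The controller wins a play if it satisfies the given sentence. MSO can express time divergence, so a condition can assign Zeno plays to either player or blame the one responsible, as in [17].

A CLTLoc formula with hindsight translates into MSO. One quantifies existentially over the set of resets of each external clock, and reads the value of a clock as the distance from its last reset. Non-deterministic timed Büchi automata over the alphabet $T$ translate in the same way.

For a player $P$, a *$P$-automaton game* is given by such an automaton, which accepts exactly the plays won by $P$. It thus describes the desired plays if $P$ is the controller, and the undesired plays otherwise. In all cases, *solving* a game means deciding whether the controller has a winning strategy.

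We use two classical facts [11]. An MSO sentence over untimed infinite words translates effectively into a deterministic parity automaton. Muller and parity games on finite graphs are determined and effectively solvable. In parity conditions, the least priority seen infinitely often decides the winner.

**Bandwidth.** Two finite plays are *$\varepsilon$-close* if every event of either one has an event of the other, with the same transition, at distance at most $\varepsilon$. Let $C_\varepsilon(\tau)$ be the largest size of a set of finite plays of duration at most $\tau$, no two of which are $\varepsilon$-close. The *bandwidth* of $\mathcal A$ is $\limsup_{\tau\to\infty}\log C_\varepsilon(\tau)/\tau$. As $\varepsilon\to0$, it is $O(1)$, $\Theta(\log(1/\varepsilon))$, or $\Theta(1/\varepsilon)$, and the case that holds can be determined in PSPACE [2]. In the last case, $\mathcal A$ is *obese*.

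## 3 Sparse Timed Arenas

The *sweep* of a time $t$ is $\lfloor t\rfloor$, and its *phase* is its fractional part $\mathit{fr}(t)$.

**Definition 3.1.** A finite play has an *$N$-grid* if there are sets $S\subseteq\mathbb N$ and $\Theta\subseteq[0,1)$, both of size $N$, such that an event occurs at time $n+\theta$ for all $n\in S$ and $\theta\in\Theta$. An arena is *sparse* if, for some $N$, no finite play has an $N$-grid. Otherwise it is *dense*.

**Example 3.1.** Strongly non-Zeno arenas are sparse, since they have boundedly many events per sweep. An arena also remains sparse if it behaves arbitrarily for a bounded time before becoming strongly non-Zeno.

For a different example, take clocks $x,y$, locations $q,q'$ with $q$ initial, and three transitions:

- a loop on $q$ with guard $y<1$, resetting $x$;
- a transition from $q$ to $q'$ with guard $y=1$, resetting $y$;
- a transition from $q'$ to $q$ with guard $x>1\land y<1$, resetting $x$.

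Every sweep may contain arbitrarily many events. However, the nonzero phases used in a sweep exceed those used in earlier sweeps. Hence no finite play has a $2$-grid.

**Definition 3.2.** A player *has a choice* at a move if it could have changed the move in one of the following ways: as controller, by picking another action; as owner of the location, by picking a delay leading to another region; as environment, by firing another transition. A player *interferes recurrently* if, for some $K$, it has a choice in every play segment that lasts at least $K$ time units.

Whether a player has a choice depends only on the transition and on the regions before and after the delay.

**Theorem 3.1.** *For every Timed Arena $\mathcal A$, the following are equivalent:*

1. *$\mathcal A$ is sparse;*
2. *$\mathcal A$ is not obese;*
3. *solving MSO games on $\mathcal A$ is decidable;*
4. *solving $P$-automaton games on $\mathcal A$ is decidable for both players $P$.*

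*If the opponent of a player $P$ interferes recurrently, then these conditions are also equivalent to the decidability of $P$-automaton games alone.*

The proof is completed at the end of Section 5. We begin with two structural tools.

### 3.1 Moving Events within a Sweep

The *anchor* of a clock at an integer $n$ is the phase of its last reset before time $n$, or $0$ if $n=0$. An open interval $J\subseteq(0,1)$ is *clean* for sweep $n$ if it contains no anchor at $n$ and no anchor at $n+1$.

**Lemma 3.2.** *Consider a finite play, distinct sweeps $n_1,\dots,n_N$, and open intervals $J_1,\dots,J_N$ with a common point. Suppose that each $J_i$ is clean for $n_i$ and contains at least $N$ phases of events of sweep $n_i$. Then some finite play has an $N$-grid.*

*Proof.* Let $J$ be clean for $n$, and let $h$ be an increasing bijection of $[0,1)$ that is the identity outside $J$. Move each event of sweep $n$ from $n+\theta$ to $n+h(\theta)$. We claim that the result is a finite play with the same transitions.

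A guard evaluated at time $t$ compares $t-r$ with integers, where $r$ is the time of the last reset of some clock. The result depends only on the sweeps of $t$ and $r$ and on the order of their phases. This order is preserved if both times, or neither, lie in sweep $n$. If only $t$ does, then $\mathit{fr}(r)$ is an anchor at $n$. It is fixed by $h$, so the order is preserved. If only $r$ does, then $\mathit{fr}(r)$ is an anchor at $n+1$, so neither time moves. This proves the claim. The same argument shows that no anchor changes.

Now choose $N$ points in $\bigcap_iJ_i$. For each $i$, move $N$ phases of sweep $n_i$ onto these points. ∎

### 3.2 Pumps

For $0<\lambda<1$, a configuration with valuation $v$ is *$\lambda$-quiet* if $\mathit{fr}(v(x))+\lambda<1$ for every bounded clock $x$.

**Definition 3.3.** A *pump* is a finite play
$$s_{\mathrm{init}}\xrightarrow{\ \alpha\ }s\xrightarrow{\ \gamma\ }s_1\xrightarrow{\ \zeta\ }s_2\qquad\text{with } s\cong s_1\cong s_2,$$
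such that the first delay of $\gamma$ is positive, $\gamma$ has duration $\lambda\in(0,1)$, $\gamma\zeta$ has an integer duration $p$, and both $s$ and $s_2$ are $\lambda$-quiet.

**Lemma 3.3.** *Let $N_0=(k(R^3+1)+1)(R+1)$. If some finite play has an $N_0$-grid, then $\mathcal A$ has a pump.*

*Proof.* Select $R^3+1$ sweeps of the grid. There are at most $k(R^3+1)$ anchors at their beginnings. Hence the grid has phases $\theta_0<\dots<\theta_R$ such that $[\theta_0,\theta_R]$ contains none of these anchors.

For a selected sweep $n$, let $s_{n,i}$ be the configuration after the last event at time $n+\theta_i$. There are $i<i'$ such that $s_{n,i}$ and $s_{n,i'}$ lie in the same region $r$. The triple $(i,i',r)$ takes at most $R^3$ values, so two selected sweeps $n<n'$ share it. Take $s=s_{n,i}$, $s_1=s_{n,i'}$, and $s_2=s_{n',i}$, with $\lambda=\theta_{i'}-\theta_i$ and $p=n'-n$.

In $s$, the last reset of each clock lies either in an earlier sweep, at a phase outside $[\theta_0,\theta_R]$, or in sweep $n$, at a phase at most $\theta_i$. In neither case does the clock reach an integer in the next $\lambda$ time units. Thus $s$ is $\lambda$-quiet, and so is $s_2$ for the same reason. ∎

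A pump can be repeated with great freedom. Add two observer clocks $y,z$ with maximal constant $p$, and call the resulting regions *extended*. In the pump, reset $y$ at the beginning of $\gamma$ and $z$ at its end. The *rules* of the pump prescribe the following behavior.

- **(R1)** The play begins with the transitions of $\alpha\gamma\zeta$, and every delay leads to the same extended region as in the pump. From then on, $\lambda$ denotes the duration of $\gamma$ in this play. The play continues in *rounds*.
- **(R2)** A round resets $y$ and starts with a *burst*, made of copies of $\gamma$. A delay is zero exactly when it is zero in $\gamma$. Every positive delay ends with $z<p$, except that the last positive delay of a copy may end with $z=p$. The copy in which this happens closes the burst, and $z$ is then reset.
- **(R3)** The round ends with the transitions of $\zeta$, again through the same extended regions as in the pump.

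**Lemma 3.4.** *Suppose that the rules have been obeyed so far. Then some delay is allowed, and every allowed delay enables the prescribed transition. All moves pass through the same regions as the corresponding moves of the pump. Every completed round lasts $p$, and its burst lasts $\lambda$. Moreover, when a burst prescribes a positive delay, every positive delay ending with $z\le p$ enables the prescribed transition.*

*Proof.* Rule (R1) can be followed by region equivalence. At the end of $\zeta$ in the pump, we have $y=p$, $\mathit{fr}(z)=1-\lambda$, and $\mathit{fr}(x)<\mathit{fr}(z)$ for every bounded clock $x$ of the arena. The first and third properties depend only on the extended region. Hence, whenever $\zeta$ is completed according to the rules, the configuration is equivalent to $s$, it is $\lambda$-quiet, and $z=p-\lambda$.

During the next $\lambda$ time units no bounded clock reaches a positive integer. A positive delay then has just one effect on the region: the clocks with integer values acquire the smallest positive fractional part, or become unbounded. The same holds during $\gamma$ in the pump. By induction, every timing with the zero delays of $\gamma$ passes through the regions of $\gamma$. Since $s_1\cong s$, this applies to all copies. Before each prescribed positive delay we have $z<p$, so an allowed delay exists.

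When the burst closes, $y=\lambda$ and $z=0$. A clock reset in $\gamma$ has value less than $y$. For any other bounded clock $x$, we have $\mathit{fr}(x)\ge y$, with equality exactly when $x$ was an integer at the beginning of the burst. These comparisons agree with those at $s_1$. The extended region is therefore that of the pump, and (R3) can be followed. ∎

The *marks* of a round are the times at which its copies of $\gamma$ end, measured from the beginning of the round. By Lemma 3.4, any sequence of finite subsets of $(0,\lambda]$ containing $\lambda$ occurs as the sequence of sets of marks of some play.

**Proposition 3.5.** *An arena is dense if, and only if, it has a pump, if, and only if, it is obese. A sparse arena has no $N_0$-grid.*

*Proof.* Suppose that there is a pump. Repeating the same marks in every round gives grids of all sizes. Together with Lemma 3.3, this proves the first equivalence and the last claim.

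To obtain obesity, let each round use the mark $\lambda$ and an arbitrary subset of the marks $4\varepsilon i$, for $1\le i<\lfloor\lambda/4\varepsilon\rfloor$. Place all events of each copy within $\varepsilon$ of its mark. Different choices give plays that are not $\varepsilon$-close. The bandwidth is thus at least $(\lfloor\lambda/4\varepsilon\rfloor-1)/p$.

Conversely, suppose that no finite play has an $N$-grid. Divide $[0,1)$ into $m=\lceil1/\varepsilon\rceil$ equal half-open slots, and let $K=(2kN+2)N$. We claim that no $N$ sweeps of a play have events in $K$ common slots. Otherwise, divide these slots into $2kN+2$ consecutive groups of $N$. The convex hull of some group contains neither $0$ nor any of the at most $2kN$ anchors at the two ends of these sweeps. Enlarging it slightly gives an open interval that is clean for all of them, contrary to Lemma 3.2.

Hence at most $(N-1)\binom mK$ sweeps of a play occupy $K$ or more slots. This number does not depend on the duration. Each other sweep has at most $((m+1)2^{|T|})^K$ possible sets of pairs (slot, transition). Plays with the same sets in every sweep are $\varepsilon$-close. The bandwidth is therefore at most $K(\log(m+1)+|T|)=O(\log(1/\varepsilon))$. ∎

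## 4 Solving Games on Sparse Timed Arenas

Fix an arena with no $N$-grid and an MSO sentence $\varphi$ whose constants are at most $c\ge1$. Let $L=Nc$. *Epoch $j$* consists of the sweeps $jL,\dots,(j+1)L-1$.

The difficulty is that $\varphi$ can compare each new event with arbitrarily many recent ones, and a winning strategy may need to remember them all. We show that these dependencies can be cut once in every epoch. The cut is constructed during the play, which allows us to reason about strategies.

### 4.1 Cutting a Play

During a play we maintain a *table*. It partitions $[0,1)$ into finitely many *pieces*, which are points (*pins*) and open intervals (*cells*). Each piece is *old* or *new*, and each old cell has a counter. At the beginning of an epoch, the pins are $0$ and the current anchors, all pieces are old, and all counters are zero.

In each sweep, time *visits* the pieces from left to right. When the visit of a cell $I$ ends, we split $I$ as follows, considering only the events of this visit.

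1. For each clock that was reset, pin the phase of its last reset.
2. In each resulting subinterval that contains fewer than $N$ phases of events, pin all these phases.
3. The resulting pieces inherit the status of $I$. An old subcell gets counter $0$ if it contains the phase of an event, and otherwise gets the counter of $I$ plus one. If its counter is now $c$, the subcell is *frozen*: its status becomes new.

An event is old or new according to the piece being visited when it occurs. The old pins of an epoch are its *seams*.

Three properties follow directly.

- **(T1)** A visit adds fewer than $(k+1)N$ pins. The size of a table thus has a computable bound.
- **(T2)** Whenever a visit begins, the phase of the last reset of every clock is a pin. Thus the cells produced in sweep $n$ are clean for $n$.
- **(T3)** A cell produced in sweep $n$ contains either no phase of an event of that sweep, or at least $N$ of them.

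**Lemma 4.1.** *At the end of an epoch, no cell is old.*

*Proof.* Suppose otherwise. Let $J_1\supseteq\dots\supseteq J_L$ be the cells containing a remaining old cell after the successive sweeps of the epoch. None of them was frozen. So among any $c$ consecutive indices there is an $i$ such that $J_i$ contains the phase of an event of the $i$-th sweep. There are at least $L/c=N$ such indices. By (T2), (T3), and Lemma 3.2, some finite play has an $N$-grid, a contradiction. ∎

**The sliced game.** We let delays be chosen one visit at a time. Once an action is pending, the owner of the location either picks a time in the current visit at which the action is enabled, or *leaves* the piece. An owner that leaves forever loses. A play with infinitely many events is judged by $\varphi$.

This game has the same winner as the original one. Indeed, any delay can be implemented by these decisions. Conversely, only the owner moves while it is leaving pieces, so a winning strategy eventually stops and thereby specifies a delay.

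A sliced play either completes all epochs or has infinitely many events in a final visit. We call the latter plays *Zeno*.

### 4.2 Listing a Play as an Untimed Word

Represent an event by a letter containing its transition and its sweep modulo $2L$. The *block* $W_j$ lists the new events of epoch $j-1$ and the old events of epoch $j$.

A block is a sequence of *columns*, in increasing order of phase. There is one column for each phase of one of these events, and one for each seam of epoch $j-1$ or $j$. A column consists of the symbol $\#$, then $\triangleleft$ if its phase is a seam of epoch $j-1$, and then its events in the order of the play. It is preceded by $\triangleright$ if its phase is a seam of epoch $j$.

The *listing* of a play that completes all epochs is $W_0\,|\,W_1\,|\,W_2\cdots$.

A Zeno play that ends in epoch $j$ determines blocks $W_0,\dots,W_{j+1}$, using the seams created before its final visit. The columns of the piece being visited form a sequence $\xi u$. Here $\xi$ is an infinite word, and $u$ is the finite word of columns that the visit never reaches. To obtain the listing, write $W_0\,|\cdots|\,W_{j+1}$, replace $\xi$ by a symbol $\diamond$, and append $\diamond\,\xi$.

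Every listing is thus an infinite word over a fixed finite alphabet $\Gamma$.

**Lemma 4.2.** *One can construct a deterministic parity automaton $\mathcal D$ that accepts the listing of a sliced play if, and only if, the controller wins that play.*

*Proof.* We define the atoms of $\varphi$ in MSO over the listing. For a Zeno play, the order before $\xi$ was displaced is definable from the symbols $\diamond$, and we use that order.

If the sweeps of two events differ by more than $c$, then all binary atoms about them are determined by which sweep comes first. Otherwise they are determined by the difference of the sweeps and the order of the phases. The one exception is the order of simultaneous events, but these lie in the same column, in the right order.

For events in the same block or in adjacent blocks, the difference of sweeps is determined by their letters and by the parity of the block numbers. Let $e\in W_j$ and $f\in W_{j'}$, with $j\le j'$.

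*Case 1: $j'=j$.* The order of the phases is the order of the columns.

*Case 2: $j'=j+1$.* The seams of epoch $j$ appear in both blocks, tagged $\triangleright$ in $W_j$ and $\triangleleft$ in $W_{j+1}$. Their number is bounded, so MSO can locate both phases among them. This determines the order of the phases, unless both lie in the same open interval $J$ delimited by consecutive seams, or by the last seam and $1$.

In that situation $J$ was frozen in some sweep $n$ of epoch $j$. This follows from Lemma 4.1 if the epoch was completed. Otherwise it holds because $f$ is a new event of epoch $j$. The sweeps $n-c+1,\dots,n$ belong to epoch $j$ and have no event with phase in $J$. Hence $e$ occurs in sweep at most $n-c$, and $f$ in sweep at least $n+1$. Their sweeps differ by more than $c$.

*Case 3: $j'\ge j+2$.* The event $e$ occurs in epoch at most $j$. The event $f$ is either a new event of epoch $j+1$ or occurs in a later epoch. New events do not occur in the first $c$ sweeps of an epoch. Again the sweeps differ by more than $c$.

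We can therefore translate $\varphi$ by restricting its quantifiers to event letters and substituting these definitions. If there are only finitely many events, we instead test whether the last location belongs to the environment. The resulting sentence yields $\mathcal D$. ∎

**Maintaining the blocks.** During epoch $j$, we attach a word to every piece. An old piece holds its portion of $W_j$ so far, without the symbols $\triangleright$. A new piece holds the columns of its new events. When a cell is frozen, its word is *archived* at that place in the table, and the cell starts again with the empty word.

At the end of the epoch, $W_j$ is the concatenation of the archives and of the words of the seams, each seam being preceded by $\triangleright$. The part of $W_{j+1}$ known so far is the concatenation of the words of the new pieces, with $\#\triangleleft$ at each seam. Cutting this concatenation at $0$ and at the anchors gives the words for the next epoch. By (T2), these cuts fall on existing pins. Thus a change of epoch only concatenates words.

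### 4.3 Games within a Visit

The *control* of a play consists of the current region and the pending action, if any. Each visit is a game whose input is the word $u$ of the visited piece. Its *parameters* are the kind of piece (pin or cell), the sweep modulo $2L$, and the initial control.

In a pin, the players append events to a single column, with zero delays.

In a cell, write $u=C_1\cdots C_m$, where the $C_i$ are columns. The owner of the current location advances a pointer from left to right, through the columns and the gaps around them. An event at a column is appended to it. An event in a gap opens a new column, unless it is simultaneous with the preceding event. By (T2), no clock reaches a positive integer during the visit. The evolution of the control therefore depends only on which delays are zero. The exact position chosen within a gap is irrelevant.

Let $\approx$ be a congruence of finite index on $\Gamma^*$, given by a morphism into a finite monoid. We define the *$\approx$-outcome* of a visit as follows.

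- If the visit ends, the outcome consists of the last control and the list of resulting pieces. For each piece it records the $\approx$-class of its word, whether it received an event, and which clocks had their last reset of the visit there.
- If the visit is infinite, it produces a sequence $\xi u'$ as in Section 4.2. The outcome consists of the $\approx$-class of $u'$ and the set of states from which $\mathcal D$ accepts $\xi$.

There are finitely many outcomes, by (T1). A player *forces* a set of outcomes if it has a strategy in the visit that guarantees an outcome in that set.

**Lemma 4.3.** *For every set $O$ of $\approx$-outcomes, either the controller forces $O$ or the environment forces its complement. Moreover, one can compute a congruence $\approx^+$ of finite index, refining $\approx$, such that whether the controller forces $O$ is computable from $O$, the parameters, and the $\approx^+$-class of $u$.*

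*Proof.* The events of the current visit are recognizable from their sweep modulo $2L$. The splitting rule is thus MSO-definable on the resulting word. Hence there is a deterministic finite automaton $\mathcal E$ whose state after a finite word determines the list of pieces with all the recorded data. Take its product with one copy of $\mathcal D$ for each initial state, remembering the last priority of each copy. Then the set of states visited infinitely often on $\xi$ determines the states from which $\mathcal D$ accepts $\xi$.

Let $\mathcal E$ read the resulting word as the pointer advances. A position of the game now consists of the place of the pointer and finite data: the control, the state of $\mathcal E$, the current step of the move, and whether the next delay must be positive. Since the pointer never moves left, an infinite play eventually stays at one place. The visit is therefore a Muller game on a finite graph, and is determined.

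Fix $O$ and the parameters. The winning positions at a place are found by solving a Muller game on the finite data. Its exits are evaluated using the winning positions at the next place, or using $O$ if the piece is left. This game depends only on the kind of place, those winning positions, the transformation that the next column induces on the states of $\mathcal E$, and the $\approx$-class of the suffix of $u$ to the right.

A finite automaton reading $u$ from right to left can maintain all this information. So the words $u$ from which the controller forces $O$ form an effectively regular language. For a pin there is only one place, and the state of $\mathcal E$ after $u$ suffices.

Let $\approx^+$ be the intersection of $\approx$ with the syntactic congruences of these finitely many languages. ∎

### 4.4 The Finite Game and Winning Strategies

Let $u\approx_0u'$ if, from every state of $\mathcal D$, the two words lead to the same state with the same least priority. Define $\approx_{h+1}$ as $(\approx_h)^+$.

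Each visit consumes one level of this hierarchy. Freezing restores the levels, since the class of the empty word is known at every level. This is why $2L$ levels suffice for an infinite play.

**Theorem 4.4.** *There is an algorithm that solves every MSO game on a given sparse Timed Arena. These games are determined, and the winner has a strategy that is computable on rational timestamps.*

*Proof.* By Proposition 3.5 we may take $N=N_0$. The *summary* of a play at the beginning of a visit in epoch $j$ records:

- the state of $\mathcal D$ after $W_0\,|\cdots|\,W_{j-1}\,|$;
- the sweep modulo $2L$, the control, and the piece to be visited;
- the ordered list of pieces and archives, with statuses and counters, and the pin at which each clock was last reset;
- the class of each word, at the level specified next.

Suppose that a piece will be visited in $h$ more sweeps of the current epoch. Its word is recorded modulo $\approx_h$ if it is old, and modulo $\approx_{L+h}$ if it is new. Archives are recorded modulo $\approx_0$. By (T1), there are finitely many summaries.

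If the visited piece is recorded at level $\ell$, we take outcomes at level $\ell-1$. By Lemma 4.3, the summary determines which sets of outcomes the controller forces. We check that the summary and the outcome determine what happens next.

*The visit ends.* The outcome gives the resulting pieces, their classes, their counters, and the last resets. A frozen cell contributes an archive, whose class is known, and the empty word. When a cell is left, time advances to the next pin, and the clocks that then have integer values are exactly those last reset at that pin. This determines the next region.

If the epoch ends, then $h=0$ for all pieces. The $\approx_0$-class of $W_j$ gives the next state of $\mathcal D$ and the least priority seen while reading $W_j\,|$. The new pieces are known modulo $\approx_L$. Their concatenations are therefore known modulo $\approx_L$, which is exactly the level required for old pieces at the beginning of the next epoch.

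*The visit is infinite.* All finite factors of the listing are known modulo $\approx_0$. They determine the state in which $\mathcal D$ begins to read $\xi$. The outcome then determines the winner.

Now define a finite parity game on summaries. The controller picks a set $O$ that it forces, and the environment picks $o\in O$. The game moves to the next summary, or ends with the winner just determined. A step that completes an epoch carries the least priority seen on its block. All other steps carry the largest priority of $\mathcal D$. Combinations that cannot arise in an actual play are given arbitrary successors.

If the controller wins this game, it forces the prescribed set in each visit. By Lemma 4.2, it then wins the sliced game.

If the environment wins, fix a positional winning strategy. At a given summary, let $U$ be the set of its answers to all sets that the controller forces. The controller cannot force the complement of $U$, because the answer to that set would lie both inside and outside $U$. By Lemma 4.3, the environment forces $U$ in the actual visit. Doing so in every visit produces a sequence of summaries consistent with its winning strategy. So it wins the sliced game.

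The winner of the finite game therefore wins the original game. Its strategy keeps the actual table and words, solves the finite Muller game of each visit, and uses midpoints to place events in gaps. ∎

Resets declared in advance can be compiled into the arena, as in [14], without changing any timestamp. Theorem 4.4 therefore also covers conditions that combine both kinds of external clocks.

## 5 Undecidability on Dense Timed Arenas

A pump shows that the two players can jointly produce a grid. It does not show that either of them can enforce one, since the actions, delays, and transitions of the pump may be shared between them in any way. We use the winning condition to obtain their cooperation.

Fix a pump. We attribute the first violation of its rules as follows. A wrong action is the fault of the controller. Otherwise, a forbidden delay is the fault of the owner of the location. Otherwise, a wrong transition is the fault of the environment. A deterministic Timed Automaton can follow the rules, identify the marks, and detect the first violation and its author. By Lemma 3.4, each player can always avoid committing that violation.

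**Definition 5.1.** A player *interferes with a pump* if it owns a positive delay of $\gamma$ or has a choice at some move of $\gamma\zeta$.

**Theorem 5.1.** *If the opponent of a player $P$ interferes with some pump of $\mathcal A$, then solving $P$-automaton games on $\mathcal A$ is undecidable.*

*Proof.* We reduce from finite tiling. An instance gives a finite set of tiles, horizontal and vertical compatibility relations, and the tiles allowed on each of the four borders. It is undecidable whether some non-empty finite rectangle can be tiled (see, e.g., [19]). We identify tiles with positive even integers. Let $\bar P$ be the opponent of $P$.

**Case 1: $\bar P$ owns all positive delays of $\gamma$.** Then $\bar P$ can choose the marks freely. We let it describe a tiling, while the automaton looks for errors.

Odd-numbered rounds are *frames*, and even-numbered rounds are *rows*. The description ends at the first even-numbered round with a single mark, which is not counted as a row. It is *correct* if the following hold:

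- there is at least one row;
- all frames have the same marks $\theta_1<\dots<\theta_M=\lambda$;
- every row contains these marks;
- the numbers of marks of the rows in the intervals $(\theta_{i-1},\theta_i]$, where $\theta_0=0$, form a tiling.

Player $\bar P$ wins if $P$ commits the first violation before the description ends, or if a correct description is completed without violations. All other plays are won by $P$.

These other plays are accepted by a Timed Automaton. Violations, a description that never ends, and the absence of rows are detected deterministically. Each remaining error has a local witness, which the automaton guesses.

- A mark of a frame is missing from the next row if no mark occurs exactly $p$ time units later.
- Successive frames differ if some mark, or the beginning of the first frame, has a counterpart $2p$ time units later, while the next marks after these two are not at distance $2p$. Any difference has such a witness, because both frames extend from $0$ to $\lambda$.
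- An illegal tile or pair of tiles is found by guessing at most three consecutive points among $\theta_0,\dots,\theta_M$ in a frame, and counting marks between their counterparts in the next one or two rows. It suffices to count up to the largest tile plus one.

If a tiling exists, $\bar P$ wins by obeying the rules and describing it. Otherwise $P$ wins by obeying the rules.

**Case 2: $P$ owns a positive delay of $\gamma$.** We let $P$ describe a tiling. The automaton cannot verify the whole description, so we use the interference of $\bar P$ to select the part to be verified.

*Rotating the pump.* We may assume that $P$ owns the last positive delay of $\gamma$. Otherwise, write $\gamma=\gamma_1\gamma_2$, where $P$ owns the last positive delay of $\gamma_1$ and $\gamma_2$ begins with a positive delay. Take a play with two consecutive rounds whose bursts consist of two copies of $\gamma$, timed identically. Starting after the first $\gamma_1$, the segments $\gamma_2\gamma_1$ and $\gamma_2\zeta\gamma_1$ form a pump. The required regions agree by Lemma 3.4, and quietness holds because $\gamma_2\gamma_1$ lies within the original burst. Player $\bar P$ still interferes with this pump.

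In every round, $\bar P$ now has an opportunity to violate the rules before the round is completed. If it has a choice on $\gamma\zeta$, the same choice is available by Lemma 3.4. If it owns a positive delay of $\gamma$, that delay is not the last one, so it can violate (R2) by waiting until $z=p$.

*Long delays.* Call a delay of $\bar P$ in a burst, from time $t$ to time $t'$, *long* if $t<t_0+p\le t'$ for some time $t_0$ at which a copy of $\gamma$ ended in the preceding round. An automaton can detect a long delay by guessing $t_0$. Since there are finitely many marks and the delay must end before $\lambda$ anyway, $\bar P$ can always obey the rules without long delays.

*Checks.* The rounds before the first round with an odd number of marks are *rows*. That round and the following ones are *inspection rounds*, numbered $1,2,\dots$. Put $\theta_0=0$. As long as $\theta_{i-1}<\lambda$, let $\theta_i$ be the least mark greater than $\theta_{i-1}$ in inspection round $i$. A deterministic Timed Automaton can locate these marks successively.

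*Check $i$* succeeds if all of the following hold:

- there is at least one row;
- the points among $\theta_{i-2},\theta_{i-1},\theta_i$ that have a positive index are marks of every round up to inspection round $i$;
- the numbers of marks of the rows in $(\theta_{i-1},\theta_i]$ form a column of tiles that respects the vertical relation and the top and bottom borders;
- this column respects the left border if $i=1$, is horizontally compatible with the column in $(\theta_{i-2},\theta_{i-1}]$ if $i>1$, and respects the right border if $\theta_i=\lambda$.

One non-deterministic automaton can verify a check, whatever $i$ is. It guesses at most three marks in the first row and follows them from round to round, with clocks that are reset every $p$ time units. It counts the marks between them in each row. Finally, it verifies that they are the marks located in the last inspection rounds.

*The winning condition.* The automaton makes its decision at the first violation, or at the completion of an inspection round $M$ with $\theta_M=\lambda$, whichever comes first. It accepts in exactly the following situations:

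- **(a)** before that point, if any, $\bar P$ makes a long delay that obeys the rules;
- **(b)** $\bar P$ commits the first violation before any inspection round is completed;
- **(c)** $\bar P$ commits the first violation after exactly $i\ge1$ inspection rounds, and check $i$ succeeds;
- **(d)** inspection round $M$ is completed without violations, and check $M$ succeeds.

Suppose that a tiling of width $M$ exists. Player $P$ obeys the rules. In the first round it produces as many marks as the sum of the tiles of the first row, and it selects the marks $\theta_1<\dots<\theta_M$ that delimit these tiles. If $\bar P$ makes a long delay, then $P$ wins by (a). Otherwise no delay of $\bar P$ reaches the next $\theta_i$. Since $P$ owns the last positive delay of each copy, it can place any positive number of marks in each interval $(\theta_{i-1},\theta_i]$, the last one at $\theta_i$.

In this way $P$ writes all the rows. It then plays inspection rounds whose marks are $\theta_1,\dots,\theta_M$. If $M$ is even, it adds one mark to the last interval in the first inspection round, to make the number of marks odd. All checks succeed, so $P$ wins by (b), (c), or (d).

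Suppose that no tiling exists. Player $\bar P$ obeys the rules and avoids long delays. If some check $i$ with $\theta_i<\lambda$ fails, it violates the rules at its opportunity in the next round. This excludes (a), (b), and (c). Situation (d) would then imply that checks $1,\dots,M$ all succeed, and their columns would form a tiling. Hence $\bar P$ wins.

In both cases the automaton is computable from the tiling instance, and the winner of the game determines whether a tiling exists. ∎

*Proof of Theorem 3.1.* Proposition 3.5 gives the equivalence of (1) and (2). Theorem 4.4 shows that (1) implies (3), and (3) implies (4) because automata conditions and their complements are definable in MSO.

If $\mathcal A$ is dense, then it has a pump. Some player owns the first delay of $\gamma$, which is positive, and so interferes with the pump. By Theorem 5.1, (4) fails.

Finally, suppose that $\mathcal A$ is dense and that the opponent of $P$ interferes recurrently. By Lemma 3.4, there are arbitrarily long play segments whose moves agree, up to regions, with those of $\gamma\zeta$. The opponent thus has a choice on $\gamma\zeta$, and Theorem 5.1 applies to $P$. ∎

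**Remark 5.1.** The last statement of Theorem 3.1 needs some assumption on interference. The arena with one controller location and one unguarded loop is dense. Yet its controller-automaton games are just non-emptiness problems for timed Büchi automata, which are decidable [1].

## 6 Conclusion and Future Works

A turn-based Timed Arena can be solved for all MSO winning conditions exactly when its plays have no large grids. This property of the arena can be tested once, in PSPACE, before any requirement is written. When it holds, neither strong non-Zenoness nor the advance declaration of external resets is needed. When it fails, automata conditions are already undecidable for one of the two players.

Several questions remain. We have not classified the dense arenas on which controller-automaton games alone are decidable; by Theorem 5.1, the environment interferes with none of their pumps. Our lower bounds concern Timed Automata, and we do not claim them for the exact CLTLoc syntax of [14], whose propositions name only locations. The algorithm iterates an exponential construction and is not intended to be practical, so the complexity of particular logics on sparse arenas deserves study. Finally, we have not treated the concurrent semantics of [17].
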